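# Data Reconstruction from Noisy Gradients: A Sharp Cube-Root Rate for Wide Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on reconstruction error measure how much a shared gradient reveals about a training batch. For a random two-layer network of width $m$, input dimension $d$ and gradient noise $\sigma$, Liu, Wang, Chen and Lei (2024) gave a minimax lower bound of order $\sigma\sqrt{d/m}$. They also gave an attack with the same dependence on $d$ and $m$ for well-conditioned batches. We show that for ReLU networks the minimax risk has a different order. Consider unit-norm data in a fixed spherical cap, with known labels and a constant margin between the two classes, but no separation inside a class. For $d\ge3$, batch size $3\le B\le 2^d$ and $B^3d/m\le\sigma\le\sqrt{m/d}$, the risk is $(\sigma^2d/m)^{1/3}$ up to powers of $\log m$, with high probability over the weights. In this setting the known lower bound can therefore be raised to its $2/3$ power and no further, and the batch size drops out of the rate. The upper bound is information-theoretic and uses low-stretch spanning trees to count samples that cannot be resolved individually.

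## 1 Introduction

In federated learning, clients share gradients instead of data, but a gradient can often be inverted to recover the batch that produced it (Zhu et al., 2019; Geiping et al., 2020). To judge a defense independently of any one attack, Liu et al. (2024) treat reconstruction as an inverse problem and study its minimax risk on random two-layer networks. For gradient noise, they give a lower bound $\tilde\Omega(\sigma\sqrt{d/m})$ and an upper bound $\tilde O((B+\sigma)\sqrt{d/m})$, which match in $d$ and $m$.

However, the two bounds concern different sets of batches. The minimax risk is a worst case over all batches. The upper bound requires $B\le\tilde O(d^{1/4})$ and carries a factor $\pi_{\min}^{-2}$, where $\pi_{\min}$ is the smallest singular value of the data matrix. It says nothing about a batch with two nearly equal samples. This leaves open both the order of the risk and its dependence on $B$.

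We settle both questions for wide ReLU networks, on data that lie in a spherical cap and have a margin between the classes. In the parameter range of Corollary 3.3, the risk is
$$\tilde\Theta\big((\sigma^2d/m)^{1/3}\big).$$
The lower bound comes from batches made of close pairs. The main work is to show that no other arrangement is much harder, although a batch may contain long chains and nested clusters of nearby points.

Section 2 defines the problem. Section 3 states the bounds and their consequences for defenses. Appendices A and B contain the full statements and proofs.

### 1.1 Related Work

Wang et al. (2023) introduced the tensor attack behind the upper bounds of Liu et al. (2024). Dimitrov et al. (2024) recover full-rank batches exactly from ReLU gradients. The lower bounds of Guo et al. (2022), Liu et al. (2024) and Chen et al. (2024) use Cramér–Rao inequalities, and Chen et al. ask for more precise bounds. Cairney-Leeming et al. (2026) find a sharp privacy threshold for reconstructing one target record. None of these works determines the risk for a whole unseparated batch.

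The closest earlier result is due to Davidson and Dym (2025). They show that a sum of random ReLU features is lower-Hölder in expectation on multisets, with optimal exponent $3/2$ and a constant that may depend on the cardinality and the dimension. For fixed $B$ and $d$, this suggests a cube-root rate, and our hard pairs are a high-dimensional version of their "$\pm\epsilon$ example". Our contribution is the minimax rate at finite width, with the sharp power of $d$ and no polynomial dependence on $B$. For smooth kernels, Hundrieser et al. (2025) obtain the exponent $1/(2B)$ for $B$ equal point sources. Our complementary Proposition 3.4 adapts the moment-matching idea used in these two papers.

Several of our tools have earlier sources. Random hyperplane codes and tree embeddings for the earth mover's distance appear in Charikar (2002). Lee and Naor (2005) extend Lipschitz functions using random partitions. Peyre (2018) compares quadratic transport with a negative Sobolev norm, and Lemma A.4 is a discrete relative of that comparison. Lemma A.6 uses the sampling argument of Schapire et al. (1998).

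## 2 Preliminary

We use the model of Liu et al. (2024). Let $d\ge3$ and
$$f(x)=\sum_{j=1}^m a_j\phi(w_j^\top x),\qquad a_j\sim\mathcal N(0,m^{-2}),\quad w_j\sim\mathcal N(0,I_d),$$
with independent weights. The matrix $W$ has rows $w_j^\top$. Unless stated otherwise, $\phi(t)=\max(t,0)$ and $\phi'(0)=0$.

For a batch $S=(x_1,\dots,x_B)$ with labels $y_i\in\{\pm1\}$, the gradient $G(S)$ of $\sum_i(f(x_i)-y_i)^2$ has blocks
$$G_a=2\sum_i(f(x_i)-y_i)\phi(Wx_i),\qquad G_{w_j}=2a_j\sum_i(f(x_i)-y_i)\phi'(w_j^\top x_i)x_i. \tag{1}$$
The attacker knows the weights and labels and observes $G(S)+\mathcal N(0,\sigma^2I)$.

**Definition 2.1.** Fix a constant $\gamma\in(0,1/2]$ and let $\mathcal X=\{x:\|x\|=1,\ e_1^\top x\ge1/2\}$. A batch in $\mathcal X^B$ is *admissible* if $\|x_i-x_k\|\ge\gamma$ whenever $y_i\ne y_k$.

Samples with the same label may be arbitrarily close or equal, and $B$ may exceed $d$. The two conditions exclude exact cancellations. A point that occurs with both labels removes its own label term from (1). Also, $\sum_i\phi(Wx_i)=\sum_i\phi(-Wx_i)$ whenever $\sum_ix_i=0$. Unit vectors land in the cap if one prepends a bias coordinate $1$ and renormalizes.

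The error and the minimax risk are
$$\rho(S,\hat S)^2=\min_\pi\frac1B\sum_i\|x_i-\hat x_{\pi(i)}\|^2,\qquad R=\inf_{\hat S}\ \sup_{S\text{ admissible}}\big(\mathbb E\,\rho(S,\hat S)^2\big)^{1/2}. \tag{2}$$
Here $\pi$ ranges over permutations, and attacks may be randomized. The risk is a function of the weights, so the worst batch may depend on them.

Liu et al. maximize over all unit-norm batches and write $\min_\pi$ outside the expectation. Both changes can only increase the risk, so our lower bounds also hold for their quantity. Our upper bound concerns (2).

Throughout, $c,C>0$ are absolute constants, $m\ge m_0(\gamma)$ is sufficiently large, and tildes hide powers of $\log m$.

| | Lower bound | Upper bound |
|---|---|---|
| Liu et al. (2024) | $\sigma\sqrt{d/m}$ | $\pi_{\min}^{-2}(B+\sigma)\sqrt{d/m}$, for $B\le\tilde O(d^{1/4})$ |
| This paper (ReLU, admissible batches) | $(\sigma^2d/m)^{1/3}$ | $(\sigma^2d/m)^{1/3}+B^2d/m$ |

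*Table 1: Reconstruction error under gradient noise, up to logarithms. The new lower bound holds for $3\le B\le2^d$ and $d/m\le\sigma\le\sqrt{m/d}$.*

## 3 Theoretical Analysis

For the upper bound, the attack first locates the samples, as a set, to within roughly $r=(\sigma^2d/m)^{1/3}$. It must then decide how many samples lie near each location. These counts must be very accurate in aggregate. A sample placed in the wrong region can cost a constant, so only an $r^2$ fraction of such mistakes is allowed.

We use two facts: counts are integers, and every detected location holds at least one sample that can be shifted to make room for another. A random spanning tree turns these facts into a vector of linear statistics that controls the entire matching cost.

**Theorem 3.1** (Short version of Theorem A.1). *For ReLU networks and admissible batches, and for all $B$ and $\sigma$, with high probability*
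$$R\le\tilde O\big((\sigma^2d/m)^{1/3}+B^2d/m\big).$$

For the lower bound, consider two samples $z\pm\delta u$ with the same label. Their contributions cancel to first order in $\delta$, except at the roughly $m\delta$ neurons whose kink separates them. The signal about $u$ thus has energy about $m\delta^3$, while recovering $u$ requires energy about $\sigma^2d$.

**Theorem 3.2** (Short version of Theorem B.2). *For ReLU networks and admissible batches, if $3\le B\le2^d$ and $d/m\le\sigma\le\sqrt{m/d}$, then $R\ge c(\sigma^2d/m)^{1/3}$ with high probability.*

The term $B^2d/m$ is the smaller one when $\sigma\ge B^3d/m$, so the two theorems combine.

**Corollary 3.3.** *For ReLU networks and admissible batches, suppose $3\le B\le2^d$ and $B^3d/m\le\sigma\le\sqrt{m/d}$. Put $r=(\sigma^2d/m)^{1/3}$. With probability at least $1-1/m-3e^{-cmr}$ over the weights,*
$$c\,r\le R\le(\log m)^C\,r.$$

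### 3.1 Gradient noise

In the range of Corollary 3.3, the noise variance that forces worst-case error $\epsilon$ is $\tilde\Theta(m\epsilon^3/d)$. The earlier lower bound calls for variance about $m\epsilon^2/d$. Equivalently, an attacker needs width $\tilde\Theta(\sigma^2d/\epsilon^3)$ to reach error $\epsilon$ on every admissible batch. This is consistent with the tensor attack, because our hard batches have $\pi_{\min}=O(r)$.

### 3.2 Secure aggregation

Secure aggregation presents the attacker with the gradient of one pooled batch. Suppose that this batch is admissible and that the noise on the summed gradient stays at $\sigma$. As long as Corollary 3.3 applies, pooling more samples changes the worst-case error by at most a power of $\log m$.

### 3.3 Dropout

Suppose one dropout mask is used for the whole batch, is independent of the data and weights, and is known to the attacker. If $m'$ neurons survive, all our bounds hold with $m'$ in place of $m$. The reason is that the proofs only use an upper bound on the variance of the $a_j$.

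### 3.4 Smooth activations

The lower bound of Liu et al. also covers tanh and sigmoid. Theorem 3.1 cannot be extended to these activations.

**Proposition 3.4** (Short version of Proposition B.3). *Let $\phi$ be tanh or sigmoid, and consider admissible batches with $2\lceil\log m\rceil\le B\le\min(m,2^d)$. If $\sigma\ge m^{-K}$ for a constant $K$, then $R\ge c_K(\log m)^{-3/2}$ with high probability.*

## 4 Conclusion

For admissible batches and the parameters of Corollary 3.3, the minimax error of inverting a noisy ReLU gradient is $\tilde\Theta((\sigma^2d/m)^{1/3})$. This is a worst-case statement and does not guarantee privacy for a typical batch. Our attack is not computationally efficient, and its logarithmic factor is large. We leave open whether a polynomial-time attack attains the rate, and what the rate is for $\sigma<B^3d/m$.

## A Analysis of Reconstruction Upper Bound

**Theorem A.1** (Full version of Theorem 3.1). *Let $\phi$ be ReLU, $m\ge m_0(\gamma)$, $B\ge1$ and $\sigma\ge0$. With probability at least $1-1/m$ over the weights, the risk (2) satisfies*
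$$R\le(\log m)^{52}\Big((\sigma^2d/m)^{1/3}+B^2d/m\Big).$$
*The attack uses only the noisy block $G_a$.*

We have not optimized the exponent 52. Since $R\le2$, we may assume $B^2d\le m$. Put $L=\log m$ and $\eta=m^{-10}$. Any probability of the form $m^Ce^{-cL^2}$ is at most $\eta$ for large $m$. Let $\rho_{\rm lab}\ge\rho$ denote the error in (2) with $\pi$ restricted to preserve labels.

For a finitely supported signed measure $\mu$ on $\mathcal X$, write $\mu(F)=\int F\,d\mu$ and
$$D_\mu(w)=\int\phi(w^\top x)\,d\mu(x).$$
For a function $D$ on $\mathbb R^d$, let $\|D\|_2^2=\mathbb E_{w\sim\mathcal N(0,I)}D(w)^2$ and $\|D\|_m^2=\frac1m\sum_jD(w_j)^2$.

For $F:\mathcal X\to\mathbb R$, let $\|F\|_*$ be the least constant such that $|\mu(F)|\le\|F\|_*\|D_\mu\|_2$ for all $\mu$. It satisfies the triangle inequality. Set $\mu_S=\sum_iy_i\delta_{x_i}$. A number is a *$t$-accurate answer to the query $F$* if it is within $t\|F\|_*$ of $\mu_S(F)$.

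Sections A.1–A.3 reconstruct $S$ from such answers. Sections A.4 and A.5 obtain the answers from the gradient.

### A.1 Test Functions

Let $u_1,u_2,\ldots\sim\mathcal N(0,I_d)$ and $\xi_1,\xi_2,\ldots\sim\mathcal N(0,1)$ be independent auxiliary variables, and put $\tau_n=1/(L^2n)$. The *code* of a unit vector $x$ is the sequence with $n$-th letter
$$\operatorname{sign}(u_n^\top x+\tau_n\xi_n).$$
For a finite word $\omega$, let $p_\omega(x)$ be the probability, given $u=(u_n)$, that the code of $x$ begins with $\omega$.

**Lemma A.2.** *For coefficients $b_\omega(u)$, let $H(x)=\mathbb E_u\sum_{\omega\in\{\pm1\}^k}b_\omega p_\omega(x)$ and $F(x)=H(x)+H(-x)$. Then*
$$\|F\|_*^2\le CL^{10}k^3\ \mathbb E_u\sum_\omega b_\omega^2 .$$

*Proof.* Fix $\mu$ and let $M_l=\|\int x^{\otimes l}d\mu\|^2$. For unit vectors, $\mathbb E\,\phi(w^\top x)\phi(w^\top x')=K(x^\top x')$, where
$$K(0)=\frac1{2\pi},\qquad K'(0)=\frac14,\qquad K''(s)=\frac1{2\pi\sqrt{1-s^2}}.$$
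The Taylor coefficients of $K$ are nonnegative, and those of even degree $l$ are at least $c(l+1)^{-5/2}$. Hence
$$\|D_\mu\|_2^2\ge c\sum_{l\text{ even}}(l+1)^{-5/2}M_l. \tag{3}$$

Two centered jointly Gaussian variables with correlation $s$ agree in sign with probability $\kappa(s)=\frac12+\frac1\pi\arcsin s$. Thus, with $s=x^\top x'$,
$$\mathbb E_u\sum_\omega p_\omega(x)p_\omega(x')=\prod_{n\le k}\kappa\Big(\frac s{1+\tau_n^2}\Big)=:\sum_l\lambda_ls^l .$$
Symmetrizing under $x\mapsto-x$ removes the odd degrees, so Cauchy–Schwarz gives
$$\mu(F)^2\le4\Big(\mathbb E_u\sum_\omega b_\omega^2\Big)\sum_{l\text{ even}}\lambda_lM_l. \tag{4}$$

It remains to bound $\lambda_l$. The coefficients $\kappa_l$ of $\kappa$ are nonnegative and sum to one. Moreover $\kappa_0=1/2$, and $\kappa_l\ge cl^{-3/2}$ for odd $l$. For $0<|\theta|\le\pi$,
$$1-|\kappa(e^{i\theta})|^2=\sum_{l,l'}\kappa_l\kappa_{l'}\big(1-\cos((l-l')\theta)\big)\ge\sum_{l\le\pi/|\theta|}\kappa_l(1-\cos l\theta)\ge c\sqrt{|\theta|}.$$
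Every coefficient of $\kappa^k$ is therefore at most $\frac1{2\pi}\int_{-\pi}^{\pi}e^{-ck\sqrt{|\theta|}}d\theta\le C/k^2$. Since $\tau_n\ge\tau_k$ for $n\le k$,
$$\lambda_l\le Ck^{-2}(1+\tau_k^2)^{-l}\le Ck^{-2}\tau_k^{-5}(l+1)^{-5/2}=CL^{10}k^3(l+1)^{-5/2}.$$
Combine this with (3) and (4). ∎

The next lemma approximately extends a Lipschitz map from a finite set. Its cost does not depend on the dimension of the domain or of the range.

**Lemma A.3.** *Let $V\subset\mathcal X$ with $1\le|V|\le m$. Let $k_0\ge L^2$ and $J\ge0$ be integers with $k=2^Jk_0\le m$. There are random elements $Y_x\in V\cup\{*\}$, indexed by unit vectors $x$, with the following properties.*

*(a) If $\operatorname{dist}(x,V)\le\tau_k$, then with probability at least $1-\eta$ we have $Y_x\in V$ and $\|Y_x-x\|\le L^2/k$.*

*(b) If $\operatorname{dist}(x,V)\ge L^2/k_0$, then $Y_x=*$ with probability at least $1-\eta$. This applies to every $x\in-\mathcal X$.*

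*(c) Let $h:V\to\mathbb R^q$ be 1-Lipschitz with $\|h\|\le2$, and set $h(*)=0$. The coordinates of $F(x)=\mathbb Eh(Y_x)+\mathbb Eh(Y_{-x})$ satisfy*
$$\sum_{\alpha\le q}\|F_\alpha\|_*^2\le CL^{15}|V|(k_0^3+k).$$

*Proof.* Say that a word $\omega$ of length $n\le m$ *fits* a unit vector $v$ if $\omega_lu_l^\top v\ge-L\tau_l$ for all $l\le n$. We have $\mathbb P(|u_l^\top v|\le L\tau_l)\le L\tau_l$ and $\sum_{l\le m}L\tau_l\le2$. We use three facts.

1. The expected number of words of length $n$ that fit $v$ is at most $\prod_l(1+L\tau_l)\le e^2$.
2. If $\|x-v\|\le\tau_k$, the first $k$ letters of the code of $x$ fit $v$, except with probability $2ke^{-L^2/4}$. Indeed, a failure at position $l$ requires $|u_l^\top(x-v)+\tau_l\xi_l|>L\tau_l$, and this Gaussian has variance at most $2\tau_l^2$.
3. If $\|v-v'\|\ge L^2/n$, the probability that some word of length $n$ fits both is at most $e^{4-L^2/\pi}$. Indeed, with probability at least $\|v-v'\|/\pi-2L\tau_l$, the numbers $u_l^\top v$ and $u_l^\top v'$ have opposite signs and magnitudes above $L\tau_l$. These events are independent, and each rules out a common word.

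Put $k_j=2^jk_0$. Call $u$ *good* if, for each $j\le J$, any two points of $V$ fitted by a common word of length $k_j$ are within $L^2/k_j$. By fact 3, $u$ is good except with probability $m^Ce^{-cL^2}$.

Order $V$. Let $o(\omega)$ be the first point of $V$ that $\omega$ fits, or $*$ if there is none. Among the prefixes of the code of $x$ of lengths $k_0,\dots,k_J$, take the longest $\omega$ with $o(\omega)\ne*$, and set $Y_x=o(\omega)$. If there is no such prefix, or if $u$ is not good, set $Y_x=*$.

Except with probability $m^Ce^{-cL^2}$, all these prefixes fit $x$ itself, by fact 2. By fact 3 and a union bound, we may also assume that the prefix of length $k_j$ fits no point of $V$ at distance $L^2/k_j$ or more from $x$. This proves (b); note that $\operatorname{dist}(-\mathcal X,\mathcal X)\ge1$. In case (a), fact 2 also shows that the prefix of length $k$ fits the nearest point of $V$, and (a) follows.

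For (c), put $b_\omega=0$ if $u$ is not good or $o(\omega)=*$. Otherwise put
$$b_\omega=h(o(\omega))\ \text{ at length }k_0,\qquad b_\omega=h(o(\omega))-h(o(\omega^-))\ \text{ at length }k_j,\ j\ge1,$$
where $\omega^-$ is the first half of $\omega$. The sum of $b_\omega$ over the $J+1$ prefixes telescopes to $h(Y_x)$.

The word $\omega^-$ fits both $o(\omega)$ and $o(\omega^-)$, so $\|b_\omega\|\le2L^2/k_j$ for $j\ge1$. By fact 1, each length has at most $e^2|V|$ nonzero coefficients in expectation. Apply Lemma A.2 to each length and coordinate:
$$\sum_\alpha\|F_\alpha\|_*^2\le(J+1)\,CL^{10}|V|\Big(k_0^3+\sum_{j=1}^Jk_j^3\frac{L^4}{k_j^2}\Big)\le CL^{15}|V|(k_0^3+k).\qquad∎$$

### A.2 Spanning Trees

For nonnegative measures $p,p'$ of equal mass on $\mathbb R^d$, let $\mathcal W(p,p')^2$ be the least cost $\int\|x-x'\|^2$ of a coupling, without normalization. We use four standard properties:

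- $\mathcal W$ is a metric.
- Adding the same nonnegative measure to both arguments does not increase it.
- $\mathcal W(2p,2p')=\sqrt2\,\mathcal W(p,p')$.
- Between sums of unit masses, the optimum is attained by a matching.

We also use the following theorem (Elkin et al., 2008; Abraham et al., 2008, both with better bounds). *Every connected graph on $n\ge2$ vertices with positive edge lengths $\ell$ has a random spanning tree $T$ whose path distance satisfies $\mathbb E\,d_T(v,v')\le C(\log n)^3\ell_{vv'}$ for every edge $vv'$.*

**Lemma A.4.** *Let $V\subset\mathcal X$ with $1\le|V|\le m$, and let $\nu$ be the counting measure on $V$. There is a 1-Lipschitz map $h:V\to\mathbb R^q$, with $q\le m^3$ and $\|h\|\le2$, such that*
$$\mathcal W(p+\nu,p'+\nu)\le CL^{3/2}\,\|p(h)-p'(h)\|$$
*for all nonnegative integer-valued measures $p,p'$ on $V$ of equal mass.*

*Proof.* The case $|V|=1$ is trivial. Otherwise, apply the theorem to the complete graph on $V$ with the squared lengths $\ell_{vv'}=\|v-v'\|^2$. Let $\Lambda=CL^3$ bound the expected stretch. By Carathéodory's theorem, we may assume that the random tree takes at most $|V|^2$ values $T$, with probabilities $\lambda_T$.

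Root all trees at the same vertex. For each tree $T$ and edge $e\in T$, define
$$h_{T,e}(v)=\sqrt{\lambda_T\ell_e/\Lambda}\ \mathbf 1\{v\text{ lies below }e\text{ in }T\}.$$
Then $\|h(v)-h(v')\|^2=\mathbb E\,d_T(v,v')/\Lambda\le\|v-v'\|^2$. Since $h$ vanishes at the root, $\|h\|\le2$.

Let $g_e\in\mathbb Z$ be the mass of $p-p'$ below $e$, and put $\mathcal E_T=\sum_{e\in T}\ell_eg_e^2$. Then $\|p(h)-p'(h)\|^2=\mathbb E\,\mathcal E_T/\Lambda$. It therefore suffices to prove, for each tree,
$$\mathcal W(p+\nu,p'+\nu)\le4\sqrt{\mathcal E_T}. \tag{5}$$

For each edge with $g_e\ne0$, take mass $1/2$ of $\nu$ from its lower endpoint and spread it uniformly on the line segment of the edge. Call the resulting measure $\nu'$. Each vertex is the lower endpoint of at most one edge, so it keeps mass at least $1/2$. Because the $g_e$ are integers,
$$\mathcal W(\nu,\nu')^2\le\sum_{e:\,g_e\ne0}\ell_e\le\mathcal E_T.$$

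Now pass from $p+\nu'$ to $p'+\nu'$ in $N>2\sum_e|g_e|$ equal steps. In each step, transfer mass $\beta_e=|g_e|/N$ across every edge, upward if $g_e>0$ and downward otherwise. The net change is $(p'-p)/N$. The mass $1/2$ kept at each vertex covers all transfers leaving it.

On one edge, start with mass $\beta_e$ at the sending end and uniform mass $1/2$ on the segment. Couple this monotonically to the same uniform mass together with $\beta_e$ at the receiving end. No mass moves farther than $2\beta_e\sqrt{\ell_e}$, so the cost is at most $4\beta_e^2\ell_e$.

Each step thus has $\mathcal W$-length at most $2\sqrt{\mathcal E_T}/N$, and $\mathcal W(p+\nu',p'+\nu')\le2\sqrt{\mathcal E_T}$. The triangle inequality gives (5). ∎

### A.3 Reconstruction from Approximate Answers

**Proposition A.5.** *Let $B\le m$ and $t\ge m^{-3/2}$. There is a two-round strategy, with at most $e^{CdL}$ queries per round, with the following property. If all answers are $t$-accurate for each of two admissible batches $S,S'$, then $\rho_{\rm lab}(S,S')\le L^{14}t^{2/3}$.*

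*Proof.* We may assume $t^{2/3}\le L^{-13}$, since $\rho_{\rm lab}\le2$. Put $k'=\lfloor L^{-6}t^{-2/3}\rfloor$ and $s=L^2/k'$. Then
$$L^8t^{2/3}\le s\le2L^8t^{2/3}\le2L^{-5},\qquad 1/m\le\tau_{k'}\le s.$$

*Round 1: locating the samples.* Take a $\tau_{k'}$-net of $\mathcal X$ with at most $(3m)^d$ points. For each net point $z$, apply Lemma A.3 with $V=\{z\}$, $k_0=k=k'$ and $h(z)=1$. Query the resulting function $F_z\ge0$. For $x\in\mathcal X$, it satisfies
$$F_z(x)\ge1-\eta\ \text{ if }\|x-z\|\le\tau_{k'},\qquad F_z(x)\le2\eta\ \text{ if }\|x-z\|\ge s.$$
Also $t^2\|F_z\|_*^2\le CL^{-3}$, so its answer $A_z$ has error at most $1/4$.

Fix a label $y$ that occurs. The rest of the argument is applied to each label separately. Flag $z$ if $yA_z\ge1/2$. In either batch, a net point within $\tau_{k'}$ of a sample with label $y$ is flagged, because all samples of the other label are at distance at least $\gamma-\tau_{k'}\ge s$ from it. Conversely, every flagged point has a sample with label $y$ within $s$.

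Let $V$ be a maximal set of flagged points with pairwise distances above $2s$, and let $\nu$ be its counting measure. Round the samples with label $y$ in $S$ and $S'$ to their nearest points of $V$. This gives integer-valued measures $\bar p$ and $\bar p'$. Each sample moves by at most $3s$, and each point of $V$ receives a sample from each batch. Hence
$$\bar p\ge\nu,\qquad\bar p'\ge\nu,\qquad|V|\le B. \tag{6}$$

*Round 2: counting the samples.* Take $h$ from Lemma A.4. Put $k_0=\lceil2L^2/\gamma\rceil$, and let $k$ be the largest number $2^Jk_0$ with $\tau_k\ge3s$. Such a $J\ge0$ exists because $1/(3L^2s)\ge L^3/6\ge k_0$. With $s'=L^2/k$,
$$3L^4s\le s'\le6L^4s,\qquad k_0^3+k\le2t^{-2/3}.$$

Query the coordinates of the function $F$ in Lemma A.3(c). The answers are accurate for both batches, so
$$\|\mu_S(F)-\mu_{S'}(F)\|^2\le4t^2\sum_\alpha\|F_\alpha\|_*^2\le CL^{15}Bt^{4/3}\le CBs^2.$$
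Samples of the other label are at distance at least $\gamma-s\ge L^2/k_0$ from $V$. By Lemma A.3(b), their contributions and those of all reflected points total at most $CB\eta$. Therefore
$$\Big\|\sum_{i:\,y_i=y}\big(\mathbb Eh(Y_{x_i})-\mathbb Eh(Y_{x_i'})\big)\Big\|\le Cs\sqrt B. \tag{7}$$

Draw mutually independent copies of all the variables in (7). By Lemma A.3(a), each $h(Y_x)$ is within $2s'$ of the value of $h$ at the point of $V$ nearest to $x$, except with probability $\eta$. Its total variance is thus at most $Cs'^2$. The sum in (7), taken without expectations, therefore has second moment at most $CBs'^2$.

By Markov's inequality and $2B\eta<1/2$, there is an outcome in which this sum has norm at most $Cs'\sqrt B$ and every $Y_x$ is a point of $V$ within $s'$ of $x$. This outcome defines integer-valued measures $p,p'$ on $V$ with
$$\|p(h)-p'(h)\|+\mathcal W(p,\bar p)+\mathcal W(p',\bar p')\le Cs'\sqrt B.$$
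Lemma A.4 and the triangle inequality now give
$$\mathcal W(\bar p+\nu,\bar p'+\nu)\le\Delta:=CL^{3/2}s'\sqrt B.$$

By (6), we may add either $\bar p-\nu$ or $\bar p'-\nu$ to both arguments. Hence
$$\sqrt2\,\mathcal W(\bar p,\bar p')\le\mathcal W(2\bar p,\bar p+\bar p')+\mathcal W(\bar p+\bar p',2\bar p')\le2\Delta.$$
Undoing the rounding and combining the labels gives $\rho_{\rm lab}(S,S')\le CL^{3/2}s'\le CL^{27/2}t^{2/3}\le L^{14}t^{2/3}$. ∎

### A.4 Finite Width

An *atom* is a function $A(w)=\phi(w^\top z)-\phi(w^\top z')$ with $z,z'\in\mathbb R^d$ and $\|z-z'\|=1$. Let $\|\mu\|_{\mathcal A}$ be the infimum of $\sum_n|c_n|$ over finite representations $D_\mu=\sum_nc_nA_n$ by atoms. This is a seminorm, and it is finite because $z'=0$ is allowed. By homogeneity of $\phi$,
$$\|\mu_S-\mu_{S'}\|_{\mathcal A}\le B\rho_{\rm lab}(S,S'). \tag{8}$$

We use two standard facts. First, $M$ affine functions on $\mathbb R^p$ have at most $(2M+1)^p$ sign patterns in $\{-,0,+\}^M$. Second, suppose a class of sets induces at most $\Pi$ subsets on any $2m$ points, and $P_m$ is the empirical measure of $m$ independent draws from $P$. Then, with probability at least $1-\delta$, every set $E$ in the class satisfies
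$$P(E)\le2P_m(E)+\frac{4\log(4\Pi/\delta)}m. \tag{9}$$
This follows from the Vapnik–Chervonenkis relative deviation bound (Boucheron et al., 2005, Theorem 5.1).

**Lemma A.6.** *Let $d\le m$ and $\varepsilon=L^4\sqrt{d/m}$. With probability at least $1-1/m$, we have $\|W\|_{\rm op}\le3\sqrt m$, the function $f$ is $\varepsilon$-Lipschitz, and*
$$\|D_\mu\|_2\le C\|D_\mu\|_m+\varepsilon\|\mu\|_{\mathcal A}\quad\text{for all }\mu. \tag{10}$$

*Proof.* The bound on $W$ fails with probability at most $e^{-m/2}$. Given such a $W$, the function $f$ has at most $(2m+1)^d$ linear pieces. On each piece, its gradient is a centered Gaussian vector with covariance at most $(9/m)I_d$. A union bound shows that $f$ is $C\sqrt{dL/m}$-Lipschitz, except with probability $m^{-2}$.

The set of atoms is closed under negation. For (10), it therefore suffices to prove $\|D\|_2\le C\|D\|_m+\varepsilon$ for every finite convex combination $D$ of atoms.

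*Truncation.* Clip each atom to $[-L,L]$, writing $\bar A$ for the result and $\bar D$ for the corresponding combination. With $v=z-z'$,
$$|A-\bar A|\le\psi_v,\qquad\psi_v(w)=(|w^\top v|-L)_+,\qquad\|\psi_v\|_2\le1/m.$$
The quantity $\sqrt m\|\psi_v\|_m$ has mean at most one. It is 1-Lipschitz in $W$ for the Frobenius norm, and $\|W\|_{\rm op}$-Lipschitz in $v$. Gaussian concentration on a $1/m$-net of unit vectors gives $\sup_v\|\psi_v\|_m\le C\sqrt{dL/m}$, with additional failure probability at most $m^{-2}$. Replacing $D$ by $\bar D$ thus changes either norm by at most $C\sqrt{dL/m}$.

*Level sets.* Let $\beta$ range over the numbers $2^j/m$ in $[1/m,L]$, and put $N=\lceil L^4/\beta^2\rceil$. Consider the sets $\{|D_N|>2\beta\}$, where $D_N$ is an average of $N$ clipped atoms. They have $2dN$ real parameters.

On $2m$ given points, membership is decided in three stages: the signs of the ReLU inputs, the comparisons with $\pm L$, and the comparisons with $\pm2\beta$. Given the earlier stages, each stage involves at most $4mN$ affine functions of the parameters. Hence $\Pi\le(8mN+1)^{6dN}\le e^{CdNL}$. Apply (9) with $P=\mathcal N(0,I_d)$ and $\delta=m^{-2}$ for each of the $O(L)$ values of $\beta$.

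Now form $D_N$ by sampling $N$ atoms independently from the convex combination $\bar D$. For each $w$, Hoeffding's inequality gives $\mathbb P(|D_N(w)-\bar D(w)|>\beta)\le2e^{-L^2/2}\le\eta$. Averaging (9) over the sampling yields
$$P(|\bar D|>3\beta)\le2P_m(|\bar D|>\beta)+\frac{CdL^5}{m\beta^2}.$$
Multiply by $\beta^2$ and sum over $\beta$, using the pointwise bounds
$$\bar D^2\le\frac9{m^2}+36\sum_\beta\beta^2\mathbf 1\{|\bar D|>3\beta\},\qquad\sum_\beta\beta^2\mathbf 1\{|\bar D|>\beta\}\le2\bar D^2.$$
We obtain $\|\bar D\|_2^2\le C\|\bar D\|_m^2+CdL^6/m$, which proves (10). The failure probabilities sum to less than $1/m$. ∎

**Lemma A.7.** *Fix weights satisfying Lemma A.6. Suppose the attacker knows a batch $Z\in\mathcal X^B$ with $\rho_{\rm lab}(S,Z)\le\delta$ and observes $O=G_a(S)+\mathcal N(0,\bar\sigma^2I)$. Any fixed list of $e^{CdL}$ queries of finite norm can be answered, with probability at least $1-m^{-3}$, to accuracy*
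$$C\big(\varepsilon B\delta+\bar\sigma\sqrt{dL/m}\big).$$

*Proof.* Write $\mathbf D_\mu=(D_\mu(w_j))_j\in\mathbb R^m$. By (10), the linear functional $(\mathbf D_\mu,\mu)\mapsto\mu(F)$ is dominated by the seminorm
$$(g,\mu)\mapsto\|F\|_*\big(C\|g\|/\sqrt m+\varepsilon\|\mu\|_{\mathcal A}\big).$$
Extend it to all pairs $(g,\mu)$ by the Hahn–Banach theorem. Restricting the extension to each factor gives a vector $\lambda_F\in\mathbb R^m$ with
$$\|\lambda_F\|\le C\|F\|_*/\sqrt m,\qquad|\mu(F)-\lambda_F^\top\mathbf D_\mu|\le\varepsilon\|F\|_*\|\mu\|_{\mathcal A}\quad\text{for all }\mu.$$

Answer the query with $\mu_Z(F)+\frac12\lambda_F^\top(G_a(Z)-O)$. For $\mu=\mu_S-\mu_Z$, equation (1) gives
$$\tfrac12\big(G_a(Z)-G_a(S)\big)=\mathbf D_\mu-\sum_i\big(f(x_i)\phi(Wx_i)-f(z_i)\phi(Wz_i)\big).$$
Since $f(0)=0$, the map $x\mapsto f(x)\phi(Wx)$ is $6\varepsilon\sqrt m$-Lipschitz on the unit ball. The last sum therefore has norm at most $6\varepsilon\sqrt mB\delta$. Together with (8), this bounds the bias of the answer by $C\varepsilon B\delta\|F\|_*$.

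The remaining error is Gaussian with standard deviation at most $C\bar\sigma\|F\|_*/\sqrt m$. A union bound over the queries finishes the proof. ∎

### A.5 Error Bound

*Proof of Theorem A.1.* Fix weights satisfying Lemma A.6, and put $r=(\sigma^2d/m)^{1/3}+B^2d/m\ge1/m$.

First split the observed block $O$ into $n=2\lceil\log_2m\rceil$ copies. Draw independent $\zeta_1,\dots,\zeta_n\sim\mathcal N(0,n\sigma^2I)$, with average $\bar\zeta$. The vectors $O+\zeta_l-\bar\zeta$ are jointly Gaussian and uncorrelated. They are thus independent observations of $G_a(S)$, each with variance $\bar\sigma^2=n\sigma^2$.

The attack maintains an admissible estimate $Z$ and a bound $\delta$ on $\rho_{\rm lab}(S,Z)$. It starts with any admissible batch and $\delta=2$. While $\delta\ge8L^{51}r$, it does the following.

1. Set $t^2=L^9r\delta^2$, which is at least $m^{-3}$.
2. Run the two rounds of Proposition A.5, answering each by Lemma A.7 with a fresh copy.
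3. Replace $Z$ by an admissible batch for which all answers are $t$-accurate, if one exists, and halve $\delta$.

The queries in each round depend only on earlier copies, so Lemma A.7 applies conditionally. The square of the accuracy it provides is at most $C(L^8r\delta^2+L^2r^3)\le t^2/4$. We may therefore round each answer to a multiple of $t\|F\|_*/2$ and keep it $t$-accurate. This leaves countably many transcripts, so all choices are measurable.

When both rounds succeed, $S$ itself is a candidate in step 3. Proposition A.5 then shows that the new estimate satisfies
$$\rho_{\rm lab}(S,Z)\le L^{14}t^{2/3}=L^{17}r^{1/3}\delta^{2/3}\le\delta/2.$$
There are at most $\lceil\log_2m\rceil$ iterations, and all succeed with probability at least $1-m^{-2}$. Hence $R^2\le(8L^{51}r)^2+4m^{-2}\le(L^{52}r)^2$. ∎

## B Analysis of Reconstruction Lower Bound

### B.1 Reduction to Testing

Assume $B\le2^d$. Let $y$ be a most frequent label and $B_*\ge B/2$ its multiplicity. Fix a group size $2\le b\le B_*$ and put $N=\lfloor B_*/b\rfloor$, so that $bN\ge B/4$.

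Choose unit vectors $c_1,\dots,c_{N+1}$ within $1/4$ of $e_1$ and at least $1/20$ apart. They exist because this cap projects onto a set containing a ball of radius $1/5$ in $\mathbb R^{d-1}$. By a volume bound, that ball contains $4^{d-1}\ge2^d$ points with this separation.

Let $0<s\le\delta\le1/200$. For each $n\le N$, suppose we have a finite family of sets $P_n(u)$, each consisting of $b$ unit vectors within $2\delta$ of $c_n$. Assume $\operatorname{dist}(P_n(u),P_n(u'))\ge s$ for $u\ne u'$.

For $\mathbf u=(u_1,\dots,u_N)$, form a batch $S_{\mathbf u}$ from the groups $P_n(u_n)$, all with label $y$. Put the remaining samples with label $y$ at $c_{N+1}$. Put all samples of the other label at one unit vector with first coordinate $1/2$. That vector is at distance one from $e_1$, so $S_{\mathbf u}$ is admissible.

**Lemma B.1.** *Let $q_n$ be the least error probability for identifying a uniform $u$ from $G(P_n(u))+\mathcal N(0,\sigma^2I)$. Then*
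$$R^2\ge\frac{s^2}{16N}\sum_{n\le N}q_n.$$

*Proof.* If $u_n\ne u_n'$, every point of $P_n(u_n)$ is at distance at least $s$ from every point of $S_{\mathbf u'}$. Thus
$$\rho(S_{\mathbf u},S_{\mathbf u'})^2\ge\frac{bs^2}B\,\#\{n:u_n\ne u_n'\}.$$
Given an estimate $\hat S$, let $S_{\hat{\mathbf u}}$ be a nearest batch in the family. The triangle inequality gives $\rho(S_{\mathbf u},S_{\hat{\mathbf u}})\le2\rho(S_{\mathbf u},\hat S)$.

Draw the $u_n$ independently and uniformly. The gradient is additive over samples, so revealing the other groups reduces the recovery of $u_n$ to the stated testing problem. Hence $\mathbb P(\hat u_n\ne u_n)\ge q_n$. Take expectations and use $bN\ge B/4$. ∎

### B.2 ReLU Networks

**Theorem B.2** (Full version of Theorem 3.2). *Let $\phi$ be ReLU, $m\ge d\ge3$, $B\le2^d$, $B_*\ge2$ and $\sigma\ge d/m$. Put $r=\min\{1,(\sigma^2d/m)^{1/3}\}$. With probability at least $1-3e^{-cmr}$ over the weights, the risk (2) satisfies $R\ge cr$.*

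*Proof.* Let $b=2$ and $\delta=c_*r$, for a small constant $c_*$ chosen below.

In each hyperplane $c_n^\perp$, choose $2^d$ unit vectors such that $\|u\pm u'\|\ge1/16$ for distinct $u,u'$. To obtain them, take a $1/16$-separated set of size $8^{d-2}\ge2^d$ in the ball of radius $1/2$ in $\mathbb R^{d-2}$, and lift it to the upper hemisphere. Put
$$z=\sqrt{1-\delta^2}\,c_n,\qquad x_\pm=z\pm\delta u,\qquad P_n(u)=\{x_+,x_-\}.$$
The conditions of Section B.1 hold with $s=\delta/16$.

Except with probability $2e^{-m/2}$, we have $\|W\|_{\rm op}\le3\sqrt m$ and $\|a\|\le2/\sqrt m$. Then $f$ is 6-Lipschitz, and $|f|\le6$ on the unit ball. We compare $G=G(P_n(u))$ with the gradient $G^0$ of two copies of $z$, which does not depend on $u$. Let
$$I_j=\mathbf 1\{|w_j^\top z|\le\delta|w_j^\top u|\},\qquad X_j=\big((w_j^\top u)^2+m^2a_j^2\big)I_j.$$

For the output layer, put $\Delta_\pm=\phi(Wx_\pm)-\phi(Wz)$ and $\Delta=\Delta_++\Delta_-$. Then $\|\Delta_\pm\|\le3\delta\sqrt m$, and
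$$\Delta_j=(\delta|w_j^\top u|-|w_j^\top z|)_+\le\delta|w_j^\top u|\,I_j.$$
Since $f(x_\pm)=f(z)+a^\top\Delta_\pm$, expanding (1) gives
$$\tfrac12(G_a-G_a^0)=(f(z)-y)\Delta+(a^\top\Delta)\phi(Wz)+\sum_\pm(a^\top\Delta_\pm)\Delta_\pm.$$
This vector has norm at most $13\|\Delta\|+36\delta^2\sqrt m$.

For the first layer, if $I_j=0$, then $\phi'(w_j^\top x)$ is the same at $x_+$, $x_-$ and $z$. The map $x\mapsto(f(x)-y)x$ is bounded by 7 and is 13-Lipschitz on the unit ball. Hence $\|G_{w_j}-G^0_{w_j}\|\le C|a_j|(I_j+\delta)$. Adding the two layers,
$$\|G-G^0\|^2\le C(\delta^2+m^{-2})\Big(\sum_jX_j+m\delta^2\Big). \tag{11}$$

The variable $w_j^\top z$ has bounded density and is independent of $(w_j^\top u,a_j)$. So $\mathbb P(I_j=1\mid w_j^\top u,a_j)\le C\delta|w_j^\top u|$, which gives $\mathbb Ee^{X_j/8}\le1+C\delta$.

Let $\bar X_j$ be the average of $X_j$ over $n$ and $u$. By Jensen's inequality, it obeys the same exponential moment bound. The $\bar X_j$ are independent, so $\sum_j\bar X_j\le Cm\delta$ except with probability $e^{-m\delta}$.

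The assumptions give $r\ge d/m\ge1/m$. Thus the average of (11) over $n$ and $u$ is at most
$$C(m\delta^3+\delta/m)\le Cc_*mr^3\le Cc_*\sigma^2d.$$
The mutual information in the $n$-th testing problem is at most $\mathbb E_u\|G-G^0\|^2/(2\sigma^2)$. For small $c_*$, its average over $n$ is at most $d/5$. Fano's inequality yields
$$\frac1N\sum_nq_n\ge1-\frac{d/5+\log2}{d\log2}\ge\frac13.$$
Lemma B.1 now gives $R\ge cr$. ∎

### B.3 Smooth Activations

**Proposition B.3** (Full version of Proposition 3.4). *Let $\phi$ be tanh or sigmoid, $d\ge3$, $B\le\min(m,2^d)$ and $2\le b\le B_*$. For sufficiently large $m$, with probability at least $1-1/m$, the risk (2) satisfies*
$$R\ge\frac c{b\sqrt{\log m}}\Big(1+\frac m{\sigma^2}\Big)^{-1/(2b)}.$$

*Proof.* Put $M=C_*(1+m/\sigma^2)^{1/(2b)}$, for a large constant $C_*\ge2$, and $\delta=1/(200M\sqrt{\log m})$. For each center, fix orthonormal vectors $v,v'\in c_n^\perp$ and let
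$$x(\theta)=\sqrt{1-\delta^2}\,c_n+\delta(v\cos\theta+v'\sin\theta).$$
The two options for group $n$ are the regular polygons with angles in $\frac{2\pi}b\mathbb Z$ and in $\frac\pi b+\frac{2\pi}b\mathbb Z$. They are at distance at least $s=\delta/b$.

With probability at least $1-1/m$, we have $\|a\|\le2/\sqrt m$, and $|w_j^\top v|,|w_j^\top v'|\le4\sqrt{\log m}$ for all neurons and centers. For complex $\theta$ with $|\operatorname{Im}\theta|\le\log M$, it follows that $|\operatorname{Im}w_j^\top x(\theta)|\le1$ and $\|x(\theta)\|\le2$.

Both $\phi$ and $\phi'$ are analytic and bounded on the strip $|\operatorname{Im}z|\le1$, and $\|a\|_1\le2$. The single-sample gradient $g(\theta)$ at $x(\theta)$ is therefore analytic for these $\theta$, with norm at most $C\sqrt m$. Shifting the contour bounds its Fourier coefficients by $\|\hat g(l)\|\le C\sqrt mM^{-|l|}$.

The gradients of the two polygons differ by $2b\sum_{l\text{ odd}}\hat g(lb)$. This has norm at most $Cb\sqrt mM^{-b}\le\sigma$ when $C_*$ is large. Pinsker's inequality gives $q_n\ge1/4$, and Lemma B.1 proves the bound. Taking $b=\lceil\log m\rceil$ gives Proposition 3.4. ∎
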